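# Mean Field Error and Exact Sampling for Markov Random Fields with Few Positive Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic programming relaxation of a pairwise Markov random field is a convex program only when the variables do not interact. We study fields whose quadratic objective has r positive eigenvalues, with no restriction on its rank or on the size of the parameters. For n nodes and k labels, such a field is shown to be dominated pointwise by $(nk)^{O(r^2)}$ product distributions. Naive mean field gives its log-partition function to within $O(r^2\log nk)$ at every temperature. A cutting plane procedure yields exact samples, and an approximation scheme for the partition function, in time $L^{O(r^2)}$ on inputs of $L$ bits. The quadratic dependence on r is optimal even for binary labels. This holds unconditionally for the mean field error, and under the randomized exponential time hypothesis for the running time.

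## 1. Introduction

Many methods for inference in a Markov random field (MRF) replace the field by a product distribution. For the partition function this is naive mean field. For maximum a posteriori (MAP) estimation it is the quadratic programming (QP) relaxation of Ravikumar and Lafferty (2006). They showed that the relaxation is tight, and remarked that it is tractable when the edge parameter matrix $\Theta$ is negative definite.

That condition is never met. Since $\Theta$ has zero diagonal, it has a positive eigenvalue unless it vanishes. It is therefore natural to ask what happens when $\Theta$ has only a few positive eigenvalues. Does the tightness of the relaxation then extend to the whole distribution, at every temperature, and does inference become tractable?

Earlier work suggests that the size of the parameters must enter the answer. Maximizing a quadratic function with one positive eigenvalue over a polytope is NP-hard (Pardalos & Vavasis, 1991). The approximation schemes for a fixed number of such eigenvalues take time polynomial in the inverse accuracy (Vavasis, 1992; Del Pia, 2026). Exact optimization by enumerating the faces of a zonotope requires the whole rank to be fixed (Allemand et al., 2001; Hladík et al., 2019).

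For mean field, the bounds of Basak and Mukherjee (2017), Jain et al. (2018) and Augeri (2019) depend on norms of the interaction matrix $J$. The closest result is that of Eldan (2018), who bounds the error by $O(\operatorname{rank}(J)\log(1+n\|J\|))$. This is uninformative at full rank, and also at sufficiently low temperature. For sampling, the closest result is that of Koehler et al. (2022). They allow many small positive eigenvalues, which we do not. However, their running time is polynomial in $\|J\|$ rather than in its bit length, and exponential in the total size of the negative eigenvalues.

In this paper we show that neither the rank nor the size of the parameters is needed. With at most r positive eigenvalues, the mean field error is $O(r^2\log nk)$ (Theorem 4.4). Exact sampling and approximate counting take time $L^{O(r^2)}$ for parameters written in binary (Theorem 4.7), which includes MAP estimation as the low temperature case. Eldan's bound might lead one to expect r in place of $r^2$, but the square is necessary in both results (Theorems 5.3 and 5.4). The upper bounds rest on the zero diagonal, the same feature that rules out convexity.

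Section 2 fixes notation and recalls the two relaxations. Section 3 proves a concavity property of the QP, and Section 4 applies it to mean field and to sampling. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Notation and Background

There are $n\ge2$ nodes, and node $s$ has a label set $\mathcal X_s$ of size at most $k$, where $k\ge 2$. Put $N=nk$. We identify a configuration $x$ with its indicator vector, which is a vertex of

$$P=\Big\{\mu\ge0:\ \sum_j\mu(s;j)=1\text{ for all }s\Big\}.$$

The energy of $\mu$ is

$$E(\mu)=\sum_{s;j}\theta_{s;j}\,\mu(s;j)+Q(\mu),\qquad Q(\mu)=\sum_{s<t;\,j,l}\theta_{s,j;t,l}\,\mu(s;j)\mu(t;l)=\tfrac12\mu^\top\Theta\mu .$$

The MRF is $p(x)=e^{E(x)}/Z$, with the temperature absorbed into $\theta$. We write $Q(\cdot,\cdot)$ for the associated symmetric bilinear form, and often use the identity

$$E(\nu)=E(\mu)+\nabla E(\mu)\cdot(\nu-\mu)+Q(\nu-\mu).\tag{1}$$

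A *move* is a difference $d=e_{s;j}-e_{s;i}$ of two coordinate vectors at the same node. The *slope* along $d$ is $\partial_dE(\mu)=\nabla E(\mu)\cdot d$. There are at most $N^2$ moves, and each satisfies $Q(d)=0$.

The *index* of the MRF is the largest dimension of a subspace of the span of the moves on which $Q$ is positive definite. It is at most the number of positive eigenvalues of $\Theta$. In Sections 3 and 4 the index is at most $r$, where $1\le r\le N$. In algorithmic statements the parameters are rational with total bit length $L$, so that $N=L^{O(1)}$ and all slopes on $P$ are at most $2^{O(L)}$ in absolute value.

A small index is compatible with full rank. For example, take uniform metric labeling in which the edge weights are the Euclidean distances between distinct points. The weight matrix is nonsingular and has one positive eigenvalue (Schoenberg, 1937), so the index is $k-1$. For mixed signs, take binary couplings $J_{st}=(a_s\cdot a_t)(1-C_{st})$, where $a_s\in\mathbb R^r$ and $C$ is any correlation matrix. The index is at most $r$ by the Schur product theorem. The node parameters are arbitrary in both examples.

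### 2.1. Quadratic and Mean Field Relaxations

Let $E^*$ be the MAP energy. Since $E(\mu)$ is the expected energy under the product distribution with marginals $\mu$,

$$\max_{\mu\in P}E(\mu)=E^*.\tag{2}$$

This is Theorem 3.1 of Ravikumar and Lafferty (2006). Mean field adds the entropy:

$$\Phi(\mu)=E(\mu)-\sum_{s;j}\mu(s;j)\log\mu(s;j),\qquad \Phi^*=\max_{\mu\in P}\Phi(\mu).$$

By the Gibbs variational principle, $E^*\le\Phi^*\le\log Z$. The *mean field error* is $\log Z-\Phi^*$.

## 3. One-Point Concavity

In this section we show that fixing $O(r^2)$ slopes makes $E$ behave like a concave function, as seen from a nearly optimal configuration.

The first lemma uses the zero diagonal to control the negative part of a form by its index. The proof combines a rescaling in the spirit of Forster (2002) with random hyperplane rounding (Goemans & Williamson, 1995).

**Lemma 3.1.** *Let $G$ be a symmetric matrix with zero diagonal and at most $r$ positive eigenvalues. Suppose that $\sigma^\top G\sigma\le M$ for all sign vectors $\sigma$. Then there are vectors $p_\alpha$ such that $G+[p_\alpha\cdot p_\beta]\succeq0$ and $(\sum_\alpha|p_\alpha|)^2\le2rM$.*

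*Proof.* Set $p_\alpha=0$ on the zero rows of $G$, and delete those rows and columns. Among matrices $X$ with $X\succeq0$ and $X\succeq G$, choose one that minimizes $\sum_\alpha\sqrt{X_{\alpha\alpha}}$. A minimizer exists because the sublevel sets are compact. Let $a_\alpha=\sqrt{X_{\alpha\alpha}}$. If $a_\alpha=0$, then row $\alpha$ vanishes in both $X$ and $X-G$, and hence in $G$. So every $a_\alpha$ is positive.

Let $D=\operatorname{diag}(a)$, and split $B=D^{-1/2}GD^{-1/2}$ into its positive and negative parts, $B=B_+-B_-$. The matrix $D^{-1/2}XD^{-1/2}$ dominates both $0$ and $B$, so $\operatorname{tr}B_+\le\sum_\alpha a_\alpha$. Since $D^{1/2}B_+D^{1/2}$ is a feasible choice of $X$,

$$\sum_\alpha a_\alpha\le\sum_\alpha\sqrt{a_\alpha(B_+)_{\alpha\alpha}}\le\sum_\alpha\frac{a_\alpha+(B_+)_{\alpha\alpha}}2\le\sum_\alpha a_\alpha .$$

Equality forces $(B_+)_{\alpha\alpha}=a_\alpha$. As $B$ has zero diagonal, $(B_-)_{\alpha\alpha}=a_\alpha$ as well. Thus

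$$(B_+)_{\alpha\beta}=\sqrt{a_\alpha a_\beta}\,\rho_{\alpha\beta},\qquad (B_-)_{\alpha\beta}=\sqrt{a_\alpha a_\beta}\,\rho'_{\alpha\beta}$$

for correlation matrices $\rho$ and $\rho'$, and $G_{\alpha\beta}=a_\alpha a_\beta(\rho_{\alpha\beta}-\rho'_{\alpha\beta})$. Choose vectors with $p_\alpha\cdot p_\beta=a_\alpha a_\beta\rho'_{\alpha\beta}$. Then $G+[p_\alpha\cdot p_\beta]\succeq0$ and $|p_\alpha|=a_\alpha$.

It remains to bound $\sum_\alpha a_\alpha$. For $u\in[-1,1]$, the number $\arcsin u-u$ has the sign of $u$ and magnitude at most $(\frac\pi2-1)|u|^3$. Hence, for $u'\in[-1,1]$,

$$(u-u')\arcsin u\ \ge\ u^2-uu'-(\tfrac\pi2-1)(1-|u|)|u|^3\ \ge\ \tfrac\pi4u^2-uu'.$$

Let $\sigma$ be the sign vector of a centered Gaussian with covariance $\rho$, so that $\mathbb E\,\sigma_\alpha\sigma_\beta=\frac2\pi\arcsin\rho_{\alpha\beta}$. Then

$$M\ge\mathbb E\,\sigma^\top G\sigma\ge\tfrac12\operatorname{tr}B_+^2-\tfrac2\pi\operatorname{tr}B_+B_-=\tfrac12\operatorname{tr}B_+^2\ge\frac{(\sum_\alpha a_\alpha)^2}{2r},$$

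because $B_+$ has rank at most $r$. □

Now fix a configuration $x$. The *moves out of $x$* are $d_\alpha=e_{s;j}-e_{s;x_s}$, for $\alpha=(s,j)$ with $j\ne x_s$. We identify a coefficient vector $\xi$ with $\sum_\alpha\xi_\alpha d_\alpha$. Every $\mu\in P$ equals $x+\xi$ for some $\xi\ge0$ with $\sum_\alpha\xi_\alpha\le n$, and then $x+\zeta\in P$ whenever $0\le\zeta\le\xi$. In terms of the *gaps* $g_\alpha=-\partial_{d_\alpha}E(x)$,

$$E(x+\xi)=E(x)-g\cdot\xi+Q(\xi).\tag{3}$$

The next lemma replaces a direction of positive curvature by a sparse one. It uses a randomized form of the iterated rounding of Beck and Fiala (1981).

**Lemma 3.2.** *Let $\xi\ge0$ have $q=Q(\xi)>0$, and suppose that $Q(\sum_\alpha\sigma_\alpha\xi_\alpha d_\alpha)\le M$ for all sign vectors $\sigma$. Given $m$ linear functionals, there is a vector $\hat\xi\ge0$ on which they take the same values as on $\xi$, with*

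$$Q(\hat\xi)\ge q/2,\qquad |\operatorname{supp}\hat\xi|\le12rM/q+2m+1.$$

*Proof.* Apply Lemma 3.1 to $G_{\alpha\beta}=\xi_\alpha\xi_\beta Q(d_\alpha,d_\beta)$, and put $A=\sqrt{3rM}$. Since $\sum_\alpha|p_\alpha|<A$, there is a positive probability vector $\pi$ with $|p_\alpha|\le A\pi_\alpha$. Define $\zeta(c)_\alpha=c_\alpha\xi_\alpha/\pi_\alpha$. Then $\zeta(\pi)=\xi$, and for all real $c$,

$$Q(\zeta(c))\ge-\Big|\sum_\alpha c_\alpha p_\alpha/\pi_\alpha\Big|^2.\tag{4}$$

Let $\tau=q/(4A^2)$. Start from $c=\pi$, and call $\alpha$ *floating* if $0<c_\alpha<\tau$. Suppose that $f\ge2(m+1)$ coordinates are floating. Consider the vectors $v$ supported on them for which $\sum_\alpha v_\alpha=0$ and all $m$ functionals vanish at $\zeta(v)$. These form a space of dimension at least $f/2$. The squared norm in (4) is a positive semidefinite form with trace at most $fA^2$ on the floating coordinates. So the space contains a unit vector $v$ with $Q(\zeta(v))\ge-2A^2$.

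Move $c$ along $v$ or $-v$ until a floating coordinate reaches $0$ or $\tau$, choosing the direction at random so that the step has mean zero. Repeat while $f\ge2(m+1)$. Each step reduces $f$, so the process ends at a probability vector $\hat c$ with at most $1/\tau+2m+1$ nonzero entries.

The quantity $Q(\zeta(c))+2A^2|c|^2$ is a submartingale. Only coordinates in $[0,\tau]$ ever change, so $|\hat c|^2-|\pi|^2\le\tau$. Therefore $\mathbb E\,Q(\zeta(\hat c))\ge q-2A^2\tau=q/2$, and some outcome gives the required $\hat\xi=\zeta(\hat c)$. □

**Theorem 3.3.** *Let $\epsilon>0$, let $x$ be a configuration with $E(x)\ge E^*-\epsilon$, and let $w\ge0$ be any vector indexed by the moves out of $x$. There is a set $T$ of at most $87r^2$ of these moves with the following property. If $\mu=x+\xi\in P$ satisfies*

$$|\partial_{d_\alpha}E(\mu)-\partial_{d_\alpha}E(x)|\le\frac{w_\alpha}{2r}\quad\text{for all }\alpha\in T,\tag{5}$$

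*then*

$$Q(\xi)<\max\Big\{\frac{g\cdot\xi+2\epsilon}4,\ w\cdot\xi\Big\}.\tag{6}$$

The proof removes violations of (6) in increasing order of curvature. Each removal uses up one positive eigenvalue.

*Proof.* Start with $T$ empty. In round $i=1,2,\dots$, consider the compact set of vectors $\xi$ with $x+\xi\in P$ that satisfy (5) and violate (6). If it is empty, stop. Otherwise let $\xi^i$ minimize $Q$ on it, and put $q_i=Q(\xi^i)$. The set $T$ will only grow, so $q_1\le q_2\le\cdots$.

By (2) and (3), $Q(\zeta)\le g\cdot\zeta+\epsilon$ for $0\le\zeta\le\xi^i$. In particular $4q_i\ge g\cdot\xi^i+2\epsilon\ge q_i+\epsilon$, so $q_i>0$. Any signing of $\xi^i$ has the form $\zeta-\zeta'$, where $\zeta,\zeta'\ge0$ and $\zeta+\zeta'=\xi^i$. It satisfies

$$Q(\zeta-\zeta')=2Q(\zeta)+2Q(\zeta')-q_i\le2(g\cdot\xi^i+2\epsilon)-q_i\le7q_i .$$

Apply Lemma 3.2 with $M=7q_i$, using the functional $\zeta\mapsto w\cdot\zeta$ and the functionals $Q(\hat\xi^j,\cdot)$ for $j<i$. This gives a vector $\hat\xi^i$ with at most $84r+2i+1$ nonzero entries. Add its support to $T$.

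Let $j<i$. The left side of (5) equals $2|Q(d_\alpha,\xi)|$, and $\xi^i$ satisfies (5) on the support of $\hat\xi^j$. Hence

$$|Q(\hat\xi^j,\hat\xi^i)|=|Q(\hat\xi^j,\xi^i)|\le\frac{w\cdot\hat\xi^j}{4r}=\frac{w\cdot\xi^j}{4r}\le\frac{q_j}{4r}\le\frac{\sqrt{q_iq_j}}{4r}.$$

Suppose that $r+1$ rounds are completed. The matrix of $Q$ on the vectors $\hat\xi^i/\sqrt{q_i}$ then has diagonal entries at least $1/2$, and absolute off-diagonal row sums at most $1/4$. It is positive definite, contradicting the bound on the index. So at most $r$ rounds are completed, and $|T|\le\sum_{i\le r}(84r+2i+1)\le87r^2$. □

## 4. Mean Field Approximation

We now use Theorem 3.3 to confine the configurations of high energy to a few faces of $P$ on which the curvature is small. Each face of $P$ is obtained by allowing a subset of the labels at each node.

Call a configuration *relevant* if $E(x)\ge E^*-N$. Call a face *tame* if $Q(v)\le\lambda|v|^2$ for all $v$ parallel to it, where $\lambda=8N^6$.

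**Lemma 4.1.** *Let $\mu\in P$ have $E(\mu)\ge E^*-2N^2$. A face is tame if $\mu(s;j)\ge1/(2N^2)$ for all its allowed labels.*

*Proof.* Let $v$ be a unit vector parallel to the face. Both points $\mu\pm v/(2N^2)$ lie in $P$. Their average energy is $E(\mu)+Q(v)/(4N^4)$, which is at most $E^*$ by (2). □

**Lemma 4.2.** *The relevant configurations are covered by $N^{O(r^2)}$ tame faces.*

*Proof.* Let $\Gamma$ consist of the number $N$, all values $Q(d,d')\ge N$ for moves $d,d'$, and one further number larger than $N$ and than every absolute slope on $P$. Then $|\Gamma|\le N^4+2$.

For a relevant $x$, let $\gamma_\alpha$ be the least $\gamma\in\Gamma$ with $|g_\alpha|\le2n^2\gamma$. Apply Theorem 3.3 with $\epsilon=N$ and $w_\alpha=\gamma_\alpha/n$. Define the *signature* of $x$ to be the set of triples

$$\big(d_\alpha,\ \gamma_\alpha,\ \lfloor2rn\,g_\alpha/\gamma_\alpha\rfloor\big),\qquad\alpha\in T.$$

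There are $N^{O(1)}$ possible triples, whatever the size of the parameters. Hence there are $N^{O(r^2)}$ signatures.

We claim that relevant configurations $x$ and $y=x+\xi$ with the same signature satisfy $Q(\xi)\le N^2$. Suppose instead that $q=Q(\xi)>N^2$. Equality of the signatures gives (5) with $\mu=y$. By (3), $g\cdot\xi\le q+N$, so the first term in (6) is at most $q$.

For the second term, note that $\xi$ is the indicator of a set $S$ of at most $n$ moves at distinct nodes. Every gap is at least $-N$. So any one or two gaps in $S$ sum to at most $q+nN$, and in particular $|g_\alpha|\le2q$ on $S$. For distinct $\alpha,\beta\in S$, the inequality $E(x+d_\alpha+d_\beta)\le E(x)+N$ gives

$$2Q(d_\alpha,d_\beta)\le g_\alpha+g_\beta+N\le q+nN+N\le2q.$$

Let $\gamma\in\Gamma$ be the largest of $N$ and the values $Q(d_\alpha,d_\beta)$ for $\alpha,\beta\in S$. Then $\gamma\le q\le n^2\gamma$. It follows that $|g_\alpha|\le2n^2\gamma$, and so $\gamma_\alpha\le\gamma$, for all $\alpha\in S$. Thus $w\cdot\xi\le\gamma\le q$. This contradicts (6) and proves the claim.

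Finally, consider the class of relevant configurations with a given signature. Choose at most $N$ members that together use every label occurring in the class, and let $\mu$ be their average. Then $\mu(s;j)\ge1/N$ on all these labels. By (1),

$$E(\mu)=\operatorname{avg}_xE(x)-\tfrac12\operatorname{avg}_{x,y}Q(x-y)\ge E^*-N-N^2/2,$$

where the averages run over the chosen members. By Lemma 4.1, the smallest face containing the class is tame. □

On a tame face we can afford a grid in the positive eigenspace, as in Vavasis (1992) and Koehler et al. (2022).

**Lemma 4.3.** *A tame face is a union of $N^{O(r)}$ polytopes, called pieces, such that $Q(\nu-\mu)\le1$ whenever $\mu$ and $\nu$ lie in the same piece. For rational parameters, the pieces can be computed in time $N^{O(r)}L^{O(1)}$.*

*Proof.* Restrict $Q$ to the space parallel to the face, and let $u_i$ be orthonormal eigenvectors for its positive eigenvalues. There are at most $r$ of them, and $Q(v)\le\lambda\sum_i(u_i\cdot v)^2$ on this space.

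Let $\eta=1/(2r\lambda)$, and take rational vectors $\tilde u_i$ with $\|\tilde u_i-u_i\|_1\le\eta$. Such approximations to the eigenvectors of a rational symmetric matrix are computable in polynomial time (Pan & Chen, 1999). Cut the face along the hyperplanes $\tilde u_i\cdot\mu\in\eta\mathbb Z$. This gives $N^{O(r)}$ pieces. Within a piece $|u_i\cdot(\nu-\mu)|\le2\eta$, so $Q(\nu-\mu)\le4r\lambda\eta^2\le1$. □

To each $\mu\in P$ we attach a product distribution and a smoothed mean field gradient,

$$q_\mu(x)=\prod_s\frac{\mu(s;x_s)+1/N}{1+|\mathcal X_s|/N},\qquad G(\mu)=\nabla E(\mu)-\log(\mu+1/N),$$

where the logarithm is taken entrywise. We have $\sum_s\log(1+|\mathcal X_s|/N)\le1$ and $-\mu\cdot\log(\mu+1/N)\le-\mu\cdot\log\mu$. Therefore (1) gives, for every configuration $x$,

$$E(x)\le\Phi(\mu)+\log q_\mu(x)+1+G(\mu)\cdot(x-\mu)+Q(x-\mu).\tag{7}$$

**Theorem 4.4.** *For every MRF of index at most $r$, there are product distributions $q_1,\dots,q_M$, with $M\le(nk)^{O(r^2)}$, such that*

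$$e^{E(x)}\le e^{\Phi^*+2}\max_iq_i(x)\quad\text{for every configuration }x.\tag{8}$$

*Consequently $p(x)\le e^2\max_iq_i(x)$ for every $x$, and*

$$0\le\log Z-\Phi^*\le2+\log M=O(r^2\log nk).$$

The implied constants are absolute. The error bound also holds for structured mean field, since every inner relaxation of that kind contains the product distributions.

*Proof.* Take the faces of Lemma 4.2 and cut them into pieces. The field $G$ is the gradient of a smooth function on $P$. On each piece, choose a maximizer $\mu$ of that function, and list $q_\mu$. A relevant $x$ lies in some piece, where $G(\mu)\cdot(x-\mu)\le0$ and $Q(x-\mu)\le1$. So (8) follows from (7).

Also list the uniform distribution. It covers the remaining configurations, for which $e^{E(x)}\le e^{E^*-N}\le e^{\Phi^*}k^{-n}$. The two consequences follow from $\Phi^*\le\log Z$ and by summing (8) over $x$. □

### 4.1. Sampling Procedure

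To make Theorem 4.4 algorithmic, we must find the faces and avoid maximizing a non-concave function. Both tasks are handled by keeping every point that a cutting plane method visits. Cutting planes were used for star-convex functions by Lee and Valiant (2016).

**Lemma 4.5.** *Let $C\subseteq P$ be a nonempty polytope given by rational inequalities. Let $W$ be a rational vector field on the rational points of $C$, computable in polynomial time, with $\|W\|_1\le B$ and $B\ge1$. In time polynomial in the input length and $\log B$, one can compute a list of points of $C$ such that every $x\in C$ satisfies $W(\mu)\cdot(x-\mu)\le1$ for some listed $\mu$.*

*Proof.* Compute the affine hull of $C$ by linear programming and work inside it. We may assume it has positive dimension. We use the central-cut ellipsoid method (Grötschel et al., 1988, Theorem 3.2.1). Given a starting ball, and a halfspace through each query point, it reduces the volume of the set surviving all cuts below $v$, in time polynomial in the input length and $\log(1/v)$.

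At a query point outside $C$, cut in the direction of a violated inequality. At a query point $\mu\in C$, list $\mu$ and keep the halfspace $W(\mu)\cdot(\nu-\mu)\ge0$. If $W(\mu)$ is orthogonal to the affine hull, stop, since this $\mu$ works for every $x$.

If the conclusion failed for $x$, the set $x+(C-x)/(2B)$ would survive all cuts. Its volume is at least $2^{-\mathrm{poly}}$, with a bound independent of $x$. Taking $v$ below that bound completes the proof. □

**Lemma 4.6.** *A family of tame faces covering the relevant configurations can be computed in time $L^{O(r^2)}$.*

*Proof.* A *cell* is a subset of $P$ defined by at most $87r^2$ constraints of the form

$$\frac{i\sigma}{8r}\le\partial_dE(\mu)\le\frac{(i+1)\sigma}{8r}.$$

Here $d$ is a move, $i$ is an integer with $|i|\le16r$, and $\sigma=2^mN$ for an integer $0\le m\le O(L)$. There are $L^{O(r^2)}$ cells.

Put $\rho=1/(2N^2)$. On each nonempty cell, apply Lemma 4.5 to

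$$W(\mu)=\nabla E(\mu)+\frac1{\mu+\rho},$$

where the reciprocal is taken entrywise. For each listed $\mu$, form the face that allows the labels with $\mu(s;j)\ge\rho$. Keep this face if it is tame, which is a semidefiniteness test on a rational matrix.

Let $x$ be relevant. Apply Theorem 3.3 with $\epsilon=N$ and $w_\alpha=(g_\alpha+2N)/4$. For $\alpha\in T$, choose $\sigma$ with $\sigma\le g_\alpha+2N<2\sigma$, and then the interval containing $-g_\alpha$. Its length is at most $w_\alpha/(2r)$. This defines a cell that contains $x$ and on which (5) holds.

For $\mu=x+\xi$ in this cell, put $\Delta=E(x)-E(\mu)=g\cdot\xi-Q(\xi)$. Since $\sum_\alpha\xi_\alpha\le N/2$, inequality (6) gives $4Q(\xi)\le g\cdot\xi+N^2$, that is, $3Q(\xi)\le\Delta+N^2$. By (1),

$$\nabla E(\mu)\cdot(x-\mu)=\Delta-Q(\xi)\ge(2\Delta-N^2)/3.$$

For a listed $\mu$ with $W(\mu)\cdot(x-\mu)\le1$, we obtain

$$\frac23\Delta+\sum_s\frac1{\mu(s;x_s)+\rho}\le1+N+\frac{N^2}3\le\frac23N^2.$$

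Thus $\Delta\le N^2$, and so $E(\mu)\ge E^*-2N^2$. Also $\Delta\ge-N$, so each term of the sum is at most $N^2$. This means that $\mu(s;x_s)\ge\rho$ for all $s$. The face formed from $\mu$ therefore contains $x$, and it is tame by Lemma 4.1. □

**Theorem 4.7.** *For a rational MRF of index at most $r$, one can draw an exact sample from $p$ in expected time $L^{O(r^2)}$. For $0<\delta<1$, one can estimate $\log Z$ to within $\delta$, with probability at least $3/4$, in time $L^{O(r^2)}\delta^{-O(1)}$.*

*Proof.* Compute the faces of Lemma 4.6 and cut them into pieces. On each piece, apply Lemma 4.5 to a rational approximation of $G$ with $\ell_1$ error at most one. By (7), every relevant $x$ has a listed $\mu$ with

$$E(x)\le\Phi(\mu)+\log q_\mu(x)+4.$$

Compute a rational $f$ that is at most the largest listed value of $\Phi$, and within one of it. Then $f\le\log Z$. Taking $x$ to be a MAP configuration shows that $E^*\le f+5$. Let $q_1,\dots,q_M$ be the distributions $q_\mu$ together with the uniform distribution, so that $M\le L^{O(r^2)}$. As in Theorem 4.4,

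$$e^{E(x)}\le e^{f+5}\sum_iq_i(x)\quad\text{for all }x.$$

Now choose $i$ uniformly, draw $x$ from $q_i$, and accept it with probability $e^{E(x)-f-5}/\sum_jq_j(x)$. An accepted $x$ has law $p$. A trial succeeds with probability

$$Ze^{-f-5}/M\ge e^{-5}/M.$$

Every probability used can be computed to $b$ bits in time polynomial in $b$, $L$ and $M$. So a trial can be run exactly with fair coins, by comparing with a uniform random number whose bits are revealed as needed.

Finally, by Chebyshev's inequality, the success rate over $O(M/\delta^2)$ trials determines $Z$ to within a factor $e^{\pm\delta}$ with probability at least $7/8$. Stopping at eight times the expected running time loses at most a further $1/8$. □

## 5. Lower Bounds

If the parameters are polynomially bounded, the grid of Lemma 4.3 can be applied to all of $P$, and the mean field error is $O(r\log N)$. We now show that at lower temperatures it can be of order $r^2\log N$. The construction stores $t$ digits in each of $t$ blocks. Each block needs one positive direction of its own, and $t$ more that are shared by all blocks.

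A *scalar model* is an MRF with integer labels $v_s$ and energy $\sum_s\psi_s(v_s)+B(v)$, where $B$ is a quadratic form with no square terms. Its index is at most the number of positive eigenvalues of $B$, since $Q(\mu)$ is the value of $B$ at the mean labels.

**Lemma 5.1.** *Let $t\ge2$ and $U\ge1$, let $A_{\ell,i}\subseteq\{0,\dots,U\}$ be nonempty for $1\le\ell,i\le t$, let $\tau\in\{0,\dots,U\}$, and let $\kappa\in\{0,1\}$. There is a scalar model with integer parameters and the following properties.*

1. *It has at most $t^3$ nodes, each with at most $\max|A_{\ell,i}|^2$ labels. For fixed $t$, its parameters have $O(\log 2U)$ bits.*
2. *It has nodes with labels $a_{\ell,i}\in A_{\ell,i}$, and each choice of these labels has one designated extension, called consistent. Distinct consistent configurations differ in at least two nodes.*
3. *A consistent configuration has energy $-\kappa(\sum a_{\ell,i}-\tau)^2$. Every other configuration has energy at most $-1$.*
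4. *The form $B$ has at most $2t$ positive eigenvalues.*

*Proof.* Put $K=2U+1$, $R=10Kt^2$ and $\delta_i=R^{t+1-i}$. We first describe block $\ell$, omitting its subscript. It has nodes $a_i\in A_i$. For each $i<j$, it also has a node with labels $b_{ij}=Kb'_{ij}+b''_{ij}$, where $b'_{ij}\in A_i$ and $b''_{ij}\in A_j$. The label determines both digits.

Let $e_{ij}=b_{ij}-Ka_i-a_j$. A configuration is consistent if all $e_{ij}$ vanish in all blocks. This gives property 2. Define

$$F=-\sum_{i<j}\Big[\delta_i\delta_j\big(K(a_i-b'_{ij})^2-2(a_i-b'_{ij})\,b''_{ij}\big)+e_{ij}^2\Big].$$

The factor multiplying $\delta_i\delta_j$ is nonnegative, since $K>2U$ and $a_i-b'_{ij}$ is an integer. It vanishes when $e_{ij}=0$. Hence $F=0$ if $e=0$, and $F\le-1$ otherwise.

Apart from terms that depend on a single node, $F$ equals

$$B_0=\sum_{i<j}\big[2\delta_i\delta_ja_ib_{ij}+2b_{ij}(Ka_i+a_j)-2Ka_ia_j\big].$$

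We bound this form on real arguments. Put

$$y_i=\delta_ia_i,\qquad z=\sum_iy_i,\qquad H_i=\sum_{j>i}(\delta_i\delta_j+K)e_{ij}+\sum_{j<i}e_{ji}.$$

Substituting $b_{ij}=Ka_i+a_j+e_{ij}$ gives

$$B_0=z^2-|y|^2+2a\cdot H+\sum_{i<j}\big[2K\delta_i\delta_ja_i^2+2(Ka_i+a_j)^2-2Ka_ia_j\big].$$

Each bracket is at most $(2K/R+10K^2/R^2)|y|^2\le|y|^2/t^2$. Since $|y|^2\ge4|a|^2$,

$$B_0\le z^2-\tfrac12|y|^2+2a\cdot H\le z^2-|a|^2+|H|^2.\tag{9}$$

Now write $F_\ell$, $z_\ell$ and $H_\ell\in\mathbb R^t$ for these quantities in block $\ell$. Let $h=(2U)^{O_t(1)}$ be an integer that bounds $|H_\ell|^2$ on all configurations, and put $S=t^2h+1$. The energy is

$$\sum_\ell S^{2\ell}F_\ell+2\sum_{\ell<\ell'}S^{\ell+\ell'}H_\ell\cdot H_{\ell'}-\kappa\Big(\sum a_{\ell,i}-\tau\Big)^2.$$

The middle sum only multiplies labels from different blocks. So this is a scalar model, and it has property 1.

The first two sums vanish on consistent configurations. For any other configuration, let $\ell$ be the last block with $e\ne0$. Then $H_{\ell'}=0$ for $\ell'>\ell$, and the energy is at most $-S^{2\ell}+t^2hS^{2\ell-1}\le-1$. This is property 3.

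The pairwise part of the last term of the energy is at most $\sum a_{\ell,i}^2$. By (9),

$$B\le\sum_\ell S^{2\ell}z_\ell^2+\Big|\sum_\ell S^\ell H_\ell\Big|^2 .$$

The right side is a sum of $2t$ squares of linear forms, which proves property 4. □

The large label sets can be removed. Call a MAP configuration *strict* if changing any one label lowers the energy.

**Lemma 5.2.** *A scalar model with integer parameters can be converted to a binary MRF with integer parameters, at most $\sum_s|\mathcal X_s|$ nodes, and the same MAP energy. Its index is at most the number of positive eigenvalues of $B$. If all MAP configurations of the scalar model are strict, then the binary MRF has equally many, all strict.*

*Proof.* Let $v_0<\dots<v_m$ be the labels at the vertices of the upper concave envelope of $\psi_s$. Introduce bits $y_1,\dots,y_m$, and replace the label and the potential of node $s$ by

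$$v_0+\sum_ly_l(v_l-v_{l-1})\qquad\text{and}\qquad\psi_s(v_0)+\sum_ly_l\big(\psi_s(v_l)-\psi_s(v_{l-1})\big).$$

The new quadratic part has no square terms, and it is $B$ composed with a linear map. This bounds the index.

With everything else fixed, the energy depends on node $s$ through $\psi_s(v)+cv$ for some $c$. The coefficient of $y_l$ has the sign of $c$ plus the $l$th slope of the envelope, and these slopes strictly decrease. So some best setting of the bits is a prefix $1\cdots10\cdots0$, and it encodes a best label. Converting one node at a time therefore preserves the MAP energy.

If the best label is unique, no coefficient vanishes, and the best setting is unique too. Thus strict MAP configurations are encoded by strict binary ones. Conversely, take a binary MAP configuration and replace its non-prefix groups, one at a time, by best prefixes. The result encodes a MAP configuration of the scalar model. If that configuration is strict, the last replacement would contradict uniqueness, so no replacement took place. □

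**Theorem 5.3.** *For every $r\ge4$ and $n\ge r^6$, there is a binary MRF on $n$ nodes with index at most $r$ and*

$$\log Z-\Phi^*\ge\tfrac1{40}\,r^2\log n .$$

*Proof.* Apply Lemmas 5.1 and 5.2 with $t=\lfloor r/2\rfloor$, $\kappa=0$, $U+1=\lfloor n^{1/4}\rfloor\ge n^{1/5}$, and all $A_{\ell,i}=\{0,\dots,U\}$. This gives at most $t^3(U+1)^2\le n$ nodes. Pad with isolated nodes that strictly prefer one label. There are $(U+1)^{t^2}$ MAP configurations, all strict. A maximizer of $E$ over $P$ is a product distribution supported on them, so it is a vertex.

Multiply the parameters by $\beta\to\infty$, keeping $E^*$ for the original MAP energy. Then $\log Z-\beta E^*\to t^2\log(U+1)$. The mean field maximizers accumulate only at maximizers of $E$, so their entropy tends to zero, and $\Phi^*-\beta E^*\to0$. The error therefore tends to $t^2\log(U+1)\ge\frac4{125}r^2\log n$, which exceeds the stated bound. □

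The randomized exponential time hypothesis states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{c_0v})$. By the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction, it implies that, for some $c_1>0$, Subset Sum on $m$ positive integers of $O(m)$ bits has no such algorithm with time $O(2^{c_1m})$. We combine this with a grouping argument like that of Pătraşcu and Williams (2010).

**Theorem 5.4.** *Assume the randomized exponential time hypothesis. There is $c>0$ such that the following holds for every sufficiently large fixed $r$. On binary MRFs of index at most $r$, no algorithm with running time $O(L^{cr^2})$ estimates $\log Z$ to within one with probability $3/4$, and none samples from $p$ to within total variation distance $1/4$.*

*Proof.* Given a Subset Sum instance with target $\tau$, let $t=\lfloor r/2\rfloor$ and split the items into $t^2$ nearly equal groups. Let the sets $A_{\ell,i}$ list the subset sums of the groups, and let $U$ be the sum of all items. We may assume $0\le\tau\le U$.

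Apply Lemmas 5.1 and 5.2 with $\kappa=1$. The binary MRF has $n=O_t(2^{2m/t^2})$ nodes. Its MAP energy is $0$ if the instance is solvable, and at most $-1$ otherwise.

Multiply the parameters by $n+3$. The configurations of negative energy now have total weight at most $e^{-3}$. So $\log Z\le-3$ for an unsolvable instance. For a solvable one, $\log Z\ge0$, and a sample from $p$ has energy zero with probability at least $0.95$. Either algorithm would thus decide the instance.

Both $L$ and the construction time are $m^{O(1)}2^{4m/t^2}$. Since $r\le5t/2$, the total time is $m^{O_r(1)}(2^{4m/t^2}+2^{25cm})$. This is a contradiction when $25c<c_1$ and $4/t^2<c_1$. □

## 6. Conclusions

The number r of positive eigenvalues of the quadratic relaxation controls inference in a pairwise MRF, whatever the rank and the temperature. The mean field error is $O(r^2\log nk)$, and binary fields attain this order once $n\ge r^6$. Sampling and approximate counting take time $L^{O(r^2)}$, and the order of the exponent is optimal under the randomized exponential time hypothesis.

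The constants in the exponent are too large for practical use. Two questions remain open: the exact order of the error between the bounded and unbounded parameter regimes, and whether the partition function has a deterministic approximation scheme for fixed r.
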